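# Adaptive random integration is complete for two-sample tests of high dimensional normal mean vectors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The power of a random integration test of two mean vectors depends on its weight. We show that a rank-one weight learned from part of the data can reproduce the power of essentially any test. Consider two normal samples of any dimension with unknown, unequal, positive definite covariance matrices. From an arbitrary translation-invariant test we construct an explicit rule for learning the weight, and the remaining data enter a univariate $t$-test. Wherever the given test has both error probabilities at most $\epsilon\le1/4$, so does the new test, after the sample sizes are multiplied by an absolute constant and increased by a number depending only on $\epsilon$. If the errors tend to zero and the sample sizes diverge, the multiplier can be $1+o(1)$, so detection boundaries are attained with their sharp constants. The new test never exceeds its nominal level for normal data. It is asymptotically valid, uniformly in the dimension, for distributions whose projections have bounded kurtosis. The power comparisons are for normal data only. The main tool is an estimator of the gradient of a power function that uses three residual vectors in place of the inverse covariance matrix.

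**Keywords:** Behrens–Fisher problem; Complete class; High-dimensional mean; Random integration; Sample splitting

## 1. INTRODUCTION

Comparisons of two groups in genomics, imaging and finance often involve far more variables than subjects. Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent random samples in $\mathbb R^p$, with means $\mu_1,\mu_2$ and unknown covariance matrices $\Sigma_1,\Sigma_2$. Writing $\mu=\mu_1-\mu_2$, we consider

$$H_0:\mu=0\quad\text{vs}\quad H_1:\mu\ne0.\tag{1.1}$$

Each available method favours certain alternatives. Sum-of-squares tests (Bai and Saranadasa, 1996; Chen and Qin, 2010) suit dense differences, and supremum tests (Cai et al., 2014) suit sparse ones. Sums of powers (Xu et al., 2016) and thresholding (Chen et al., 2019) cover intermediate cases. Each method needs its own null theory, with its own restrictions on the covariance matrices or the dimension.

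Jiang et al. (2024) proposed random integration of the difference (RID) as a common framework. They integrate $(\delta^\top\mu)^2$ against a weight whose independent components have means $\alpha_i$ and variances $\beta_i^2$. The result is $\mu^\top W\mu$, with $W=\operatorname{diag}(\beta_i^2)+aa^\top$ and $a=(\alpha_1,\dots,\alpha_p)^\top$. They showed that several known tests correspond to particular weights. They left open how to choose $\alpha_i,\beta_i$ adaptively and whether dependent components should be used. Behind both questions lies a more basic one: how much of the power available for (1.1) can this framework reach?

Choosing a test on one part of the data and applying it to the rest goes back to Moran (1973) and Cox (1975). In high dimensions this idea has been justified one benchmark at a time. Kim and Ramdas (2024) match the $L_2$-norm statistic up to a factor $\sqrt2$. Liu et al. (2024) estimate the optimal projection under structural conditions. Gerber et al. (2023) attain minimax rates in several specific families. Wang (2026) compares fitted and supplied directions for RID tests in a Gaussian model.

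Results for general alternatives assume that the noise covariance is known. Abdalla et al. (2026) and Zheng and Wang (2027) study the detection radius of a general set of mean shifts, and Nagda and Wein (2026) amplify the power of a given test. Table 1 summarizes the closest results.

Table 1: Benchmarks matched by earlier tests and by the present one.

| Work | Test | Benchmark | Covariance |
|---|---|---|---|
| Kim and Ramdas (2024) | Split sample | $L_2$-norm statistic | Unknown |
| Liu et al. (2024) | Split sample | Optimal projection, under structural conditions | Unknown |
| Zheng and Wang (2027) | Least favourable likelihood ratio | Minimax radius of any set of directions, up to a constant | Known |
| This paper | Split sample | Any translation-invariant test, at each normal alternative | Unknown, unequal |

We prove that, for normal data, adaptive RID tests reach all of the available power, in the following senses.

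- Every translation-invariant test is matched, at all alternatives simultaneously, with a constant multiple of its sample sizes (Theorems 3 and 5). No condition is placed on sparsity, on the dimension, or on the positive definite covariance matrices.
- For consistent detection the multiple is $1+o(1)$. A class of alternatives is detectable exactly when a good projection can be learned (Theorem 6).
- It suffices to learn the $\alpha_i$ and set every $\beta_i=0$. Dependent components are not needed.
- The resulting test is valid whether or not the original one is (Theorem 2).

Section 2 constructs the weight and states the results. Section 3 discusses their scope. The proofs are in the Supplementary Materials at the end.

## 2. METHODOLOGY AND MAIN RESULTS

Put

$$\Omega=\Sigma_1/m+\Sigma_2/n,\qquad\|a\|_\Omega^2=a^\top\Omega a,\qquad S(a)=|a^\top\mu|/\|a\|_\Omega,$$

with $S(0)=0$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_\gamma=\Phi^{-1}(1-\gamma)$. The power results use two conditions.

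**C1.** Both samples are normal, and $\Sigma_1,\Sigma_2$ are positive definite.

**C2.** The competing test $\psi$ is a measurable $[0,1]$-valued function of samples of sizes $(m,n)$. It is unchanged when one vector is added to all $m+n$ observations.

Let $P_\psi(\mu)$ be the rejection probability of $\psi$ at $(\mu,\Sigma_1,\Sigma_2)$. Define its excess power by

$$\Delta_\psi=P_\psi(\mu)-P_\psi(0),$$

where both terms use the same covariance matrices. We do not assume that $\psi$ has any particular level.

The Helmert transformation turns a sample into its mean and a sequence of orthonormal contrasts. By C2 we may write $\psi=\psi(\bar X-\bar Y,R)$, where $R$ collects the $m-1$ and $n-1$ contrasts of the two samples.

We now construct the weight. Fix $\eta\in(0,1)$, an integer $N\ge3$, and a continuously differentiable link function $\chi$ on $[0,1]$. Take a training sample of sizes

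$$m_1\ge\max\{m/(1-\eta),\,m+N+2\},\qquad n_1\ge\max\{n/(1-\eta),\,n+N+2\}.$$

Denote its means by $\bar X,\bar Y$ and its contrasts by $U_1,\dots,U_{m_1-1}$ and $V_1,\dots,V_{n_1-1}$. Set

$$\begin{aligned}
R&=(U_1,\dots,U_{m-1},V_1,\dots,V_{n-1}),\\
\xi_j&=U_{m+j}/\sqrt m+V_{n+j}/\sqrt n\quad(0\le j\le N),\qquad Z_0=\sqrt{1-\eta}\,\xi_0,\\
Z&=\bar X-\bar Y+\Big(\frac{1-\eta}m-\frac1{m_1}\Big)^{1/2}U_{m+N+1}+\Big(\frac{1-\eta}n-\frac1{n_1}\Big)^{1/2}V_{n+N+1}.
\end{aligned}$$

Under C1, the variables $R,Z,Z_0,\xi_1,\dots,\xi_N$ are independent, and

$$Z\sim\mathcal N(\mu,(1-\eta)\Omega),\qquad Z_0\sim\mathcal N(0,(1-\eta)\Omega),\qquad\xi_j\sim\mathcal N(0,\Omega).$$

Let $dg$ be the uniform probability measure on the unit sphere of $\mathbb R^N$. First average the test over a sphere of residual vectors:

$$\hat\phi(z)=\int\psi\Big(z+\sqrt\eta\sum_{j=1}^Ng_j\xi_j,\;R\Big)\,dg.\tag{2.1}$$

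Then integrate its gradient along an arc from pure noise to the observed difference:

$$\hat a=\int_0^{\pi/2}\nabla(\chi\circ\hat\phi)(Z\sin u+Z_0\cos u)\cos u\,du.\tag{2.2}$$

If $\psi$ is not smooth, (2.2) is defined by the limit in Lemma 3. The rule $\hat a$ is translation invariant and involves no unknown parameter.

**Theorem 1** *Assume C1–C2 and $m,n\ge5$. Take $\chi(t)=t$, $N=3$, $\eta=1/2$ and $(m_1,n_1)=(2m,2n)$. Then, for every $p$ and every $(\mu,\Sigma_1,\Sigma_2)$,*

$$E(\hat a^\top\mu)=\Delta_\psi,\qquad\operatorname{Var}(\hat a^\top\mu)\le3.2,\qquad E\|\hat a\|_\Omega^2\le\tfrac12.$$

**Remark 1** *If $\Omega$ is known, the gradient of a power function can be computed by Gaussian integration by parts. The corresponding link between detection and estimation is classical (Duncan, 1970; Guo et al., 2005). That route needs $\Omega^{-1}$, which is out of reach when $p>m+n$. Theorem 1 replaces it by an average over a sphere spanned by three residual vectors. Although these span only three of the $p$ directions, the average controls the whole gradient in the unknown norm $\|\cdot\|_\Omega$.*

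**Remark 2** *Three ingredients are borrowed. Rotating normal residuals to obtain new samples underlies rotation tests (Langsrud, 2005). The arc in (2.2) is the Maurey–Pisier interpolation (Pisier, 1986). The probit link in Section 2.2 exploits the gradient bound behind Gaussian isoperimetry (Bakry and Ledoux, 1996).*

### 2.1 The adaptive RID test and its level

Let $\hat a$ be any function of the training sample. Take an independent second sample of sizes $m_2,n_2\ge2$, and put $k=\min(m_2,n_2)$. Project it onto $\hat a$. Let $\bar x,\bar y,s_x^2,s_y^2$ be the resulting means and variances, and let $\hat v=s_x^2/m_2+s_y^2/n_2$.

The RID statistic of Jiang et al. (2024) with weight $W=\hat a\hat a^\top$ equals

$$\mathrm{RID}=(\bar x-\bar y)^2-\hat v.$$

Let $c$ be the upper $\vartheta/2$ quantile of the $t$ distribution with $k-1$ degrees of freedom. The *adaptive RID test* of nominal level $\vartheta$ rejects $H_0$ when

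$$\mathrm{RID}>(c^2-1)\hat v.\tag{2.3}$$

Thus it compares Welch's statistic with $c$. For nonnormal data we use one further condition.

**C3.** For all $a\in\mathbb R^p$, $E\{a^\top(X_1-\mu_1)\}^4\le\kappa(a^\top\Sigma_1a)^2$, and likewise for $Y_1$.

The factor model E1 of Jiang et al. (2024) satisfies C3, with $\kappa$ the larger of 3 and the fourth moments of the factors.

**Theorem 2** *Under $H_0$, for every rule $\hat a$ and every $p$, the test (2.3) rejects with probability at most $\vartheta$ under C1. Under C3 it rejects with probability at most $\vartheta+C(\kappa/k)^{1/3}$, where $C$ is an absolute constant.*

Theorem 2 is the familiar benefit of splitting the sample. The remaining results show how little that benefit costs.

### 2.2 Power of the adaptive RID test

**Theorem 3** *Assume C1–C2 and $m,n\ge5$. Average $K$ independent copies of the rule in Theorem 1, and apply (2.3) with $(m_2,n_2)=(Km,Kn)$. This test uses $(3Km,3Kn)$ observations. At every $(\mu,\Sigma_1,\Sigma_2)$ with $\Delta_\psi\ne0$, its power is at least*

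$$1-\frac{21+8c^2}{K\Delta_\psi^2}.$$

The rule is the same for all alternatives. The order $\Delta_\psi^{-2}$ is necessary already for the one-sided $z$-test with $p=1$.

When $\psi$ has small errors, a different link extracts more from it. For $0<\gamma\le0.1$ put

$$\chi_\gamma(t)=\Phi^{-1}\{\gamma+(1-2\gamma)t\}.$$

**Theorem 4** *Assume C1–C2. Take $\chi=\chi_\gamma$, $N\ge\gamma^{-3}$ and any $\eta\in(0,1)$. For every $(\mu,\Sigma_1,\Sigma_2)$ and every $x>0$,*

$$S(\hat a)\ge\sqrt\eta\,z_{2\gamma}-x-\tfrac12$$

*with probability at least $1-(1-\Delta_\psi)/\gamma-7\gamma-e^{-x^2/2}$.*

Here $1-\Delta_\psi$ is the sum of the two error probabilities of $\psi$. Our two main conclusions follow from Theorem 4. The first gives a multiplier that does not depend on the error level.

**Theorem 5** *There is an absolute constant $C$, and for each $\epsilon\in(0,1/4]$ a constant $C_\epsilon$, with the following property. For every $p,m,n$ and every $\psi$ satisfying C2, there is an adaptive RID test of nominal level $\epsilon$ that uses at most $Cm+C_\epsilon$ and $Cn+C_\epsilon$ observations. Under C1 its power is at least $1-\epsilon$ at every $(\mu,\Sigma_1,\Sigma_2)$ for which*

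$$P_\psi(0)\le\epsilon\quad\text{and}\quad P_\psi(\mu)\ge1-\epsilon.$$

For the second, let $\min(m,n)\to\infty$ along a sequence, with $p$ arbitrary. Let $\mathcal A$ be any corresponding sequence of sets of triples $(\mu,\Sigma_1,\Sigma_2)$. Call a sequence of procedures *economical* if it is translation invariant and uses $(1+o(1))m$ and $(1+o(1))n$ observations in total.

**Theorem 6** *Under C1, the following statements are equivalent.*

1. *There are economical tests $\psi$ with $\inf_{\mathcal A}\Delta_\psi\to1$.*
2. *There are economical rules $\hat a$ with $S(\hat a)\to\infty$ in probability, uniformly on $\mathcal A$.*
3. *There are economical adaptive RID tests whose nominal levels tend to 0 and whose power tends to 1 uniformly on $\mathcal A$.*

**Remark 3** *Theorem 6 preserves the constant in any detection boundary, such as those of Donoho and Jin (2004) and Chen et al. (2019) for normal data. Statement 1 controls the size only at the covariance matrices occurring in $\mathcal A$. Statement 3 controls it at all covariance matrices. Validity over the whole Behrens–Fisher null therefore has no effect on a detection boundary.*

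**Remark 4** *The multiplier $1+o(1)$ is impossible at intermediate power. Let the covariance matrices be known with $\Omega=I_p$, let $\mu\sim\mathcal N(0,hp^{-1/2}I_p)$, and let $p\to\infty$. The $L_2$-norm test has limiting average power $\Phi(-z_\vartheta+h/\sqrt2)$.*

*Suppose that the two stages use $s_1$ and $s_2$ times the original sample sizes. Given the invariant training data, $\mu$ is normal with covariance at most $hp^{-1/2}I_p$, and its mean has squared length $s_1h^2+o_P(1)$. Every invariant rule therefore has $S(\hat a)\le h\sqrt{s_1}+o_P(1)$. By the Neyman–Pearson lemma the limiting power is at most $\Phi(-z_\vartheta+h\sqrt{s_1s_2})$. Matching the $L_2$-norm test thus requires $s_1+s_2\ge\sqrt2$, the factor found by Kim and Ramdas (2024) for their statistic.*

Theorem 1 also gives a way to prove lower bounds when the covariance matrices are uncertain.

**Corollary 1** *Assume C1–C2 and $m,n\ge5$, and give $(\mu,\Sigma_1,\Sigma_2)$ any finitely supported prior. Let $\bar\mu$ and $\bar\Omega$ be the posterior means of $\mu$ and $\Omega$, given the mean difference and the contrasts of samples of sizes $(2m,2n)$. Then*

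$$(E\Delta_\psi)^2\le\tfrac12E(\bar\mu^\top\bar\Omega^{-1}\bar\mu).$$

In words, no invariant test has appreciable average excess power unless the posterior version of Fisher's discriminant separates the groups.

## 3. DISCUSSION

For normal data, the choice among sum-of-squares, supremum, thresholding and other tests reduces to the choice of a rule for learning the vector $a$ in the RID weight. The reduction costs a constant factor in sample size, and nothing to first order at a detection boundary. A single null theory then serves all of these tests.

The construction uses $\psi$ only as a black box. If the eigenvalues of $\Omega$ are at least $\lambda$, the smoothing of Lemma 3 with $\tau=\epsilon\lambda/\sqrt p$ changes the size and the power by at most $\epsilon$. All integrals in (2.1)–(2.2) can then be approximated by Monte Carlo evaluations of $\psi$.

Four limitations should be noted. First, the rule depends on $\psi$, and we do not claim that one rule dominates all tests; see Kock and Preinerstorfer (2019) for the obstacles to such a claim. Second, C2 is assumed throughout. By the Hunt–Stein theorem it loses nothing if size and power are both taken in the worst case over the common location. Third, the constants are not optimized, and we report no numerical study.

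Fourth, normality cannot simply be dropped from the power comparisons. With $p=1$, $m=n$ and uniform errors, a midrange test detects shifts of order $1/n$, which no $t$-test does. It remains open whether completeness holds at nonnormal alternatives against competitors that are valid under all of C3. The best multiplier at intermediate power is also open.

## SUPPLEMENTARY MATERIALS

### S.1 Three lemmas

Write $I(t)=\varphi\{\Phi^{-1}(t)\}$.

**Lemma 1** *Let $h:\mathbb R^p\to\mathbb R$ be bounded, with a bounded continuous gradient. Let $\zeta_1,\dots,\zeta_N$ be independent $\mathcal N(0,\Lambda)$ vectors, with $\Lambda$ positive definite and $N\ge3$. Put $\zeta_g=\sum_jg_j\zeta_j$ and*

$$\hat h=\int h(\zeta_g)\,dg,\qquad\hat d=\int\nabla h(\zeta_g)\,dg,\qquad d=E\nabla h(\zeta_1),\qquad\sigma^2=\operatorname{Var}h(\zeta_1).$$

*Then $E\hat h=Eh(\zeta_1)$, $E\hat d=d$, and*

$$\operatorname{Var}\hat h\le\frac{\sigma^2}N,\qquad E\|\hat d-d\|_\Lambda^2\le\frac{3\sigma^2}N,\qquad E\|\hat d\|_\Lambda^2\le\sigma^2.$$

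*If $0\le h\le1$, then also $\|d\|_\Lambda\le I\{Eh(\zeta_1)\}$.*

*Proof.* Replacing $h$ by $h(\Lambda^{1/2}\cdot)$ reduces the claims to the case $\Lambda=I_p$. Each $\zeta_g$ is then standard normal, which gives the two means. The pair $(\zeta_g,\zeta_{g'})$ has cross-covariance $\rho I_p$, where $\rho=g^\top g'$.

Let $w_l$ be the squared $L^2$ norm of the degree-$l$ Hermite component of $h$. Then $\sum_{l\ge1}w_l=\sigma^2$, $w_1=|d|^2$ and $\sum_llw_l=E|\nabla h(\zeta_1)|^2<\infty$. Mehler's formula gives

$$\operatorname{Cov}\{h(\zeta_g),h(\zeta_{g'})\}=\sum_{l\ge1}w_l\rho^l,\qquad E\,\nabla h(\zeta_g)^\top\nabla h(\zeta_{g'})=\sum_{l\ge1}lw_l\rho^{l-1}.$$

Integrate over independent uniform $g,g'$. The odd moments of $\rho$ vanish. For $j\ge1$,

$$E\rho^{2j}=\prod_{i=0}^{j-1}\frac{2i+1}{N+2i}\le\frac1N,\qquad(2j+1)E\rho^{2j}=\prod_{i=0}^{j-1}\frac{2i+3}{N+2i}\le\frac3N\le1.$$

Hence $\operatorname{Var}\hat h\le\sigma^2/N$, and

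$$E|\hat d|^2=w_1+\sum_{j\ge1}(2j+1)E(\rho^{2j})\,w_{2j+1}.$$

This yields both gradient bounds.

Finally, for a unit vector $e$, integration by parts gives $e^\top d=E\{h(\zeta_1)e^\top\zeta_1\}$. Among $[0,1]$-valued functions with a given mean $t$, this is maximized by the indicator of a half-space orthogonal to $e$. The maximum is $I(t)$. ∎

Call $\psi$ *smooth* if it has a bounded gradient in $z$ that is continuous in $z$. Put $f=\chi\circ\hat\phi$ and

$$Z_u=Z\sin u+Z_0\cos u,\qquad T_u=(Z-\mu)\cos u-Z_0\sin u.$$

For each $g$, the vector $Z+\sqrt\eta\sum_jg_j\xi_j$ is $\mathcal N(\mu,\Omega)$ and independent of $R$. The same holds for $Z_0$ with mean 0. Hence, for every $\psi$,

$$E\hat\phi(Z)=P_\psi(\mu),\qquad E\hat\phi(Z_0)=P_\psi(0).\tag{S.1}$$

**Lemma 2** *If $\psi$ is smooth, then*

$$\hat a^\top\mu=f(Z)-f(Z_0)-\mathcal E,\qquad\mathcal E=\int_0^{\pi/2}\nabla f(Z_u)^\top T_u\,du.\tag{S.2}$$

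*For each $u$, the three objects $T_u$, $Z_u$ and $(R,\xi_1,\dots,\xi_N)$ are independent, and $T_u\sim\mathcal N(0,(1-\eta)\Omega)$.*

*Proof.* We have $dZ_u/du=\mu\cos u+T_u$. Integrating $df(Z_u)/du$ over $[0,\pi/2]$ gives (S.2). The pair $(Z_u-\mu\sin u,T_u)$ is an orthogonal transform of the pair $(Z-\mu,Z_0)$, whose components are independent with the same centered normal law. ∎

For a general $\psi$, put $\psi_\tau(z,R)=E\psi(z+\sqrt\tau G,R)$, where the expectation is over $G\sim\mathcal N(0,I_p)$. This test is smooth. Let $\hat\phi_\tau,f_\tau,\hat a_\tau,\mathcal E_\tau$ be the corresponding quantities.

**Lemma 3** *There are a sequence $\tau_l\to0$ and a translation-invariant rule $\hat a$ such that $\hat a_{\tau_l}\to\hat a$ almost surely under every parameter satisfying C1. Moreover, $\mathcal E_{\tau_l}$ converges in probability to $\mathcal E:=f(Z)-f(Z_0)-\hat a^\top\mu$.*

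*Proof.* For each $R$, Lebesgue differentiation gives $\psi_\tau(z,R)\to\psi(z,R)$ for almost every $z$. So $\psi_\tau\to\psi$ in $L^2$ under every parameter. By Jensen's inequality, $f_\tau(Z)\to f(Z)$ and $f_\tau(Z_0)\to f(Z_0)$ in $L^2$.

Now take the reference parameter $\mu=0$, $\Sigma_1=\Sigma_2=I_p$, under which the law of $Z_u$ does not depend on $u$. Condition on $(Z_u,R)$ and apply Lemma 1 to $h=(\psi_\tau-\psi_{\tau'})(Z_u+\cdot\,,R)$, with $\Lambda=\eta\Omega$. This shows that $\hat\phi_\tau(Z_u)$ and $\nabla\hat\phi_\tau(Z_u)$ are Cauchy in $L^2(P\otimes du)$.

Since $\chi'$ is bounded and continuous, $\chi'\{\hat\phi_\tau(Z_u)\}\nabla\hat\phi_\tau(Z_u)$ converges in that space. Therefore $\hat a_\tau$ converges in $L^2$.

Choose a subsequence that converges almost surely. Let $\hat a$ be its limit where the limit exists, and 0 elsewhere. Under C1 all laws of the training data are mutually absolutely continuous, so the convergence holds under every parameter. The last claim follows from (S.2). ∎

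### S.2 Proofs of Theorem 1 and Corollary 1

First let $\psi$ be smooth. Here $f=\hat\phi$. Fix $z$ and $R$, and apply Lemma 1 with $h=\psi(z+\cdot\,,R)$ and $\Lambda=\Omega/2$. Since $\sigma^2\le1/4$, we obtain

$$E\|\nabla f(z)\|_\Omega^2\le\tfrac12.$$

By independence, the same bound holds with $z=Z_u$. As $\cos u\,du$ is a probability measure on $[0,\pi/2]$, Jensen's inequality gives $E\|\hat a\|_\Omega^2\le1/2$.

By Lemma 2, $\nabla f(Z_u)^\top T_u$ has mean zero and second moment $\frac12E\|\nabla f(Z_u)\|_\Omega^2\le1/4$. Hence $E\mathcal E=0$ and $(E\mathcal E^2)^{1/2}\le\pi/4$.

For a general $\psi$, the two second-moment bounds pass to the limit in Lemma 3 by Fatou's lemma. The identity $E\mathcal E=0$ passes to the limit by uniform integrability.

Now (S.1) and (S.2) give $E(\hat a^\top\mu)=\Delta_\psi$. Since $|f(Z)-f(Z_0)|\le1$, the variance is at most $(1+\pi/4)^2<3.2$. This proves Theorem 1.

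For Corollary 1, note that $\hat a$ is a function of the conditioning data. Thus

$$E\Delta_\psi=E(\hat a^\top\bar\mu),\qquad E(\hat a^\top\bar\Omega\hat a)=E\|\hat a\|_\Omega^2\le\tfrac12.$$

The Cauchy–Schwarz inequality completes the proof. ∎

### S.3 Proofs of Theorems 2 and 3

Condition on the training sample, and put

$$v=\operatorname{Var}(\bar x-\bar y)=\hat a^\top(\Sigma_1/m_2+\Sigma_2/n_2)\hat a.$$

Under $H_0$ the test never rejects if $v=0$, so assume $v>0$.

For two normal samples with equal means and arbitrary variances, Welch's statistic satisfies $P(|t|>c)\le P(|t_{k-1}|>c)$ (Mickey and Brown, 1966). This is the first claim of Theorem 2.

Under C3, the projections have standardized third absolute moments at most $\sqrt\kappa$. By the Berry–Esseen theorem, $(\bar x-\bar y)/\sqrt v$ is within $C\sqrt{\kappa/k}$ of $\mathcal N(0,1)$ in Kolmogorov distance. Also $E\hat v=v$ and $\operatorname{Var}(\hat v/v)\le(\kappa+1)/k$. For $0<s\le1/2$, the size is therefore at most

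$$2\Phi(-c\sqrt{1-s})+2C\sqrt{\kappa/k}+\frac{\kappa+1}{ks^2}.$$

Since $c\ge z_{\vartheta/2}$, the first term is at most $\vartheta+C's$ for an absolute $C'$. Take $s=(\kappa/k)^{1/3}$; the claim is trivial if this exceeds $1/2$. This proves Theorem 2.

For the power, let $D=\hat a^\top\mu\ne0$. If the test accepts, then either $|\bar x-\bar y-D|\ge|D|/2$ or $c^2\hat v\ge D^2/4$. The inequalities of Chebyshev and Markov give

$$P(\text{accept}\mid\text{training sample})\le4(1+c^2)\,v/D^2.\tag{S.3}$$

In Theorem 3, let $\bar a$ be the averaged rule, so that $v=\|\bar a\|_\Omega^2/K$. Theorem 1 gives

$$P\big(|\bar a^\top\mu|<|\Delta_\psi|/2\big)\le\frac{12.8}{K\Delta_\psi^2},\qquad E\|\bar a\|_\Omega^2\le\tfrac12.$$

By (S.3), the probability of acceptance is at most $\{12.8+8(1+c^2)\}/(K\Delta_\psi^2)$. ∎

### S.4 Proof of Theorem 4

*Step 1: $\sqrt\eta f$ is nearly 1-Lipschitz.* Let $\psi$ be smooth. Put $\hat q=\gamma+(1-2\gamma)\hat\phi$ and $q(z)=E\{\hat q(z)\mid R\}$. Both take values in $[\gamma,1-\gamma]$, and $\nabla f=\nabla\hat q/I(\hat q)$.

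Fix $z$. Lemma 1 with $\Lambda=\eta\Omega$, applied conditionally on $R$, gives

$$\sqrt\eta\,\|\nabla q\|_\Omega\le I(q),\qquad E(\hat q-q)^2\le\frac1{4N},\qquad\eta E\|\nabla\hat q-\nabla q\|_\Omega^2\le\frac3{4N}.$$

On $[\gamma,1-\gamma]$ we have $|I'|\le z_\gamma$. Mills' inequality gives $I\ge\varphi(z_\gamma)\ge\gamma z_\gamma$ there. Hence

$$\sqrt\eta\,\|\nabla f(z)\|_\Omega\le1+H(z),\qquad H(z)=\frac{z_\gamma|\hat q-q|+\sqrt\eta\,\|\nabla\hat q-\nabla q\|_\Omega}{\gamma z_\gamma}.$$

Since $z_\gamma\ge1$ and $N\ge\gamma^{-3}$,

$$EH(z)^2\le\frac{(1+\sqrt3)^2}{4\gamma^2N}\le2\gamma.$$

By radial truncation, write $\sqrt\eta\,\nabla f=b_1+b_2$, with $\|b_1\|_\Omega\le1$ and $\|b_2\|_\Omega\le H$. Both parts are functions of $z$ and $(R,\xi_1,\dots,\xi_N)$.

*Step 2: the remainder and the norm.* Correspondingly, write $\sqrt\eta\,\mathcal E=\mathcal E_1+\mathcal E_2$ in (S.2). By Jensen's inequality and Lemma 2, for $s>0$,

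$$Ee^{s\mathcal E_1}\le\frac2\pi\int_0^{\pi/2}E\exp\Big\{\frac{s\pi}2\,b_1(Z_u)^\top T_u\Big\}\,du\le e^{s^2\pi^2/8}.$$

Thus $P(\mathcal E_1>\pi x/2)\le e^{-x^2/2}$. Also $E\mathcal E_2^2\le(\pi/2)^2\cdot2\gamma\le5\gamma$, so $P(\mathcal E_2>1)\le5\gamma$.

Next,

$$\sqrt\eta\,\|\hat a\|_\Omega\le1+\int_0^{\pi/2}H(Z_u)\cos u\,du,$$

and the integral exceeds 1 with probability at most $2\gamma$. Therefore

$$P\Big(\sqrt\eta\,\mathcal E\le\frac{\pi x}2+1,\ \ \sqrt\eta\,\|\hat a\|_\Omega\le2\Big)\ge1-7\gamma-e^{-x^2/2}.\tag{S.4}$$

This event is defined by a closed condition on $(\mathcal E,\hat a)$. By Lemma 3 and the portmanteau theorem, (S.4) holds for every $\psi$.

*Step 3: the end points.* By (S.1) and Markov's inequality, both $\hat\phi(Z_0)\le\gamma$ and $\hat\phi(Z)\ge1-\gamma$ hold outside an event of probability at most

$$\{P_\psi(0)+1-P_\psi(\mu)\}/\gamma=(1-\Delta_\psi)/\gamma.$$

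When both hold, $f(Z)-f(Z_0)\ge2z_{2\gamma}$. On the intersection with the event in (S.4), identity (S.2) gives

$$\sqrt\eta\,\hat a^\top\mu\ge2\sqrt\eta\,z_{2\gamma}-\pi x/2-1.$$

If the bound claimed in the theorem is positive, divide by $\sqrt\eta\,\|\hat a\|_\Omega\le2$ and use $\pi/4\le1$. Otherwise there is nothing to prove. ∎

### S.5 Proof of Theorem 5

Put $x=\{2\log(8/\epsilon)\}^{1/2}$, so that $1\le x^2\le5\log(1/\epsilon)$. Since $z_{2\gamma}^2\sim2\log(1/\gamma)$ as $\gamma\to0$, there is an absolute $A$ such that $\gamma=\epsilon^A$ satisfies

$$\gamma\le\epsilon/64,\qquad z_{2\gamma}\ge4x.$$

Let $J$ be the smallest odd integer with $J\ge20A+5$. Let $\psi'$ be the majority vote of $J$ independent applications of $\psi$. It satisfies C2 with sample sizes $(Jm,Jn)$. At the parameters in the theorem, each of its errors is at most

$$\{4\epsilon(1-\epsilon)\}^{J/2}\le\epsilon^{J/10}.$$

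Hence $1-\Delta_{\psi'}\le\gamma^2$.

Apply Theorem 4 to $\psi'$, with $\eta=1/2$ and $N=\lceil\gamma^{-3}\rceil$. Training samples of sizes $2Jm+N+2$ and $2Jn+N+2$ suffice. Outside an event of probability $8\gamma+\epsilon/8\le\epsilon/4$,

$$\frac{|\hat a^\top\mu|}{\|\hat a\|_{\Omega/J}}\ge2\sqrt2\,x-x-\tfrac12\ge x.$$

Take $m_2=25Jm+k_\epsilon$ and $n_2=25Jn+k_\epsilon$. Off that event, $|\hat a^\top\mu|\ge5x\sqrt v$.

Since $z_{\epsilon/2}\le x$ and $\operatorname{Var}(\hat v/v)\le4/k$, we can choose $k_\epsilon$, depending only on $\epsilon$, so that $c\le2x$ and $P(\hat v>4v)\le\epsilon/4$. If $\hat v\le4v$, acceptance requires $|\bar x-\bar y|\le4x\sqrt v$. This has conditional probability at most $\Phi(-x)\le\epsilon/8$. The total probability of acceptance is below $\epsilon$. ∎

### S.6 Proof of Theorem 6

Multiplying the sample sizes by $1+o(1)$ changes $S$ by a factor $1+o(1)$, uniformly in all parameters.

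*1 implies 2.* We may take $(m,n)$ to be the sample sizes of $\psi$. Let $r=\sup_{\mathcal A}(1-\Delta_\psi)\to0$, and put

$$\gamma=\max\{\sqrt r,\ \min(m,n)^{-1/4}\},\qquad N=\lceil\gamma^{-3}\rceil,\qquad\eta=z_{2\gamma}^{-1/2},\qquad x=z_{2\gamma}^{1/2}.$$

Then $\eta\to0$ and $N=o\{\min(m,n)\}$, so the rule of Theorem 4 can be chosen economical. Uniformly on $\mathcal A$, with probability tending to 1,

$$S(\hat a)\ge z_{2\gamma}^{3/4}-z_{2\gamma}^{1/2}-\tfrac12\to\infty.$$

*2 implies 3.* There is a sequence $L\to\infty$, with $L^2\le\min(m,n)$, such that $P\{S(\hat a)\ge L\}\to1$ uniformly on $\mathcal A$. Take $m_2=\lceil m/L\rceil$, $n_2=\lceil n/L\rceil$ and $c=L^{1/4}$. The test is economical, and its nominal level tends to 0.

On the event $S(\hat a)\ge L$ we have $v/D^2\le1/L$. By (S.3), the probability of acceptance is at most $o(1)+4(1+\sqrt L)/L\to0$.

*3 implies 1.* This follows from Theorem 2. ∎
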